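\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\dn}{{\downarrow}}
\newcommand{\up}{{\uparrow}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\widetilde{O}}

\begin{document}

\title{\LARGE\bf Sparse Abstractions of Monotone Systems with Interval Inputs and Disturbances: Exact Safety Synthesis on $N^n$ Cells from $\tO(N^{n-1})$ Adaptive Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask how much of an upper- or lower-sparse abstraction of a monotone system must be observed in order to control it. We consider a Cartesian grid of $N^n$ cells in fixed dimension $n\geq2$, interval input and disturbance sets, and noise-free samples taken at chosen states under the maximal disturbance. For any lower-closed safe set, we give a randomized algorithm that always returns the exact maximal safety controller of either abstraction. For a fixed number of abstract inputs, its expected number of samples and expected running time are $N^{n-1}$, up to logarithmic factors. The data-driven abstractions built from these samples have the same maximal safety controllers as the model-based ones. The main tool is a structural result: the length of any orbit of a monotone map of the grid, transient included, exceeds the number of axis-parallel lines that it meets by at most a polylogarithmic factor. We also show that the exponent $n-1$ is optimal. It becomes $n$ if the samples are chosen in advance, or if there are two incomparable disturbances or two incomparable inputs.
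\end{abstract}

\section{INTRODUCTION}\label{sec:intro}

Symbolic control replaces a continuous system by a finite one, on which controllers are computed by fixed-point algorithms \cite{tabuada}. With $N$ intervals on each of $n$ axes, the finite system has $N^n$ states. This number usually governs both the computation time and, when the model is unknown, the amount of data.

Monotone systems with lower-closed specifications admit particularly simple abstractions, in which one corner represents each cell \cite{kim17}. Recently, Saoud, Makdesi, Maghenem, Girard and Arcak \cite{source} showed that the upper and lower corners together give a \emph{complete abstraction pair}: the first abstraction certifies that a controller exists, and the second that none does. For interval input and disturbance sets, they also construct this pair from data. Their guarantee on the precision of the data-driven construction asks for a sample near the upper corner of every cell, for every input \cite[Assumption~6, Theorem~5]{source}.

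The controller itself is a smaller object. Its domain is lower closed, so it is described by one height in each of $N^{n-1}$ columns. This leads to our question: \emph{can the controllers of a complete abstraction pair be obtained at about the cost of writing them down, with almost all transitions left unobserved?}

There are two obstacles. To show that a single cell is unsafe, one follows its run, and this run might visit most of the grid before it leaves the safe set. Moreover, even if each run is short, the runs needed for different cells might together fill the grid.

We answer the question positively for interval input and disturbance sets, when noise-free samples can be taken at chosen states under the maximal disturbance. The dimension $n\ge2$ is fixed, and $\tO$ hides powers of $\log N$. We first show that every orbit of a monotone map of the grid has $\tO(N^{n-1})$ cells. More precisely, its length is bounded, up to a polylogarithmic factor, by the number of axis-parallel lines that it meets (Theorem~\ref{thm:orbit}). We then show that, when runs start from random undecided cells, each line is met by only logarithmically many runs on average. Together, these facts give the exact domain of the maximal safety controller from $\tO(N^{n-1})$ samples and in $\tO(N^{n-1})$ time, both in expectation. The controller costs a further $O(N^{n-1}\log N)$ per abstract input, and the computation of the domain extends to negation-free temporal logic over lower-closed sets (Theorems~\ref{thm:alg}--\ref{thm:data}). No continuity of the dynamics is needed. Finally, we prove that $\Omega(N^{n-1})$ samples are necessary, and that $\Omega(N^n)$ are necessary if adaptivity or either interval assumption is dropped (Theorem~\ref{thm:lower}).

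\textbf{Related work:} Lazy synthesis \cite{lazy19,lazy22} stores only the maximal elements of the current candidate set. The threshold iteration of Sonmez, Khaled, Zamani and Arcak \cite{sonmez} stores column heights and needs $O(N^{n-1}\log N)$ operations \emph{per iteration}. These methods cover more general monotone systems than ours, but the two iterations stated in \cite{sonmez} can take $\Omega(N^n)$ steps in our setting (Section~\ref{sec:ex}). Our bound is for the whole computation, and we know of no earlier worst-case bound of order $o(N^n)$. Data-driven monotone models were introduced in \cite{makdesi}. The use of a trajectory to certify all the states below or above it is known \cite{sadraddini,saoudarcak,galarza}. In particular, Saoud and Arcak \cite{saoudarcak} grow a safe and an unsafe region in this way, as our algorithm does. What we add is the random choice of starting cells and the complexity bound.

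It is classical that the \emph{periodic} orbits of a monotone map are unordered. On the grid, their largest possible length is therefore of order $N^{n-1}$ \cite{sontag,just}. Transients need not be unordered, so that argument does not apply to them. Some fixed point of a monotone map can be found with polylogarithmically many queries \cite{etessami}, but this does not determine which cells are safe. Our proofs borrow three standard devices: the pigeonhole argument of order dimension \cite{dushnik}, the deletion of extreme points from rows and columns \cite{furedi}, and the counting of records in a random order \cite{cohen}.

Section~\ref{sec:pre} fixes the setting, and Section~\ref{sec:orbit} bounds the length of orbits. Sections~\ref{sec:model} and~\ref{sec:data} treat model-based and data-driven synthesis, the latter together with the lower bounds. Section~\ref{sec:ex} compares the algorithms on an example.

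\textbf{Notation.} Throughout, $n,N\geq2$, $G:=\{1,\ldots,N\}^n$ and $\ell:=\lceil\log_2N\rceil$. The $i$-th coordinate of $q$ is $q[i]$, the $i$-th unit vector is $e_i$, and $\one:=e_1+\cdots+e_n$. Vectors are ordered componentwise, and a map is \emph{monotone} if it preserves this order. For $E\subseteq G$, the sets $\dn E$ and $\up E$ consist of the cells below, respectively above, some element of $E$. The set $E$ is lower closed if $\dn E=E$ and upper closed if $\up E=E$; the same terms are used inside the state set $X$. An \emph{$i$-line} is a set of $N$ cells that agree in all coordinates but the $i$-th. The $1$-lines are called \emph{columns}. We write $\Lambda(E)$ for the number of lines, of all directions, that meet $E$. Thus $\Lambda(E)\leq nN^{n-1}$. Powers of two are $1,2,4,\ldots$ Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $n$.

\section{Preliminaries}\label{sec:pre}

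\subsection{Monotone control systems}

Let $X\subseteq\mathbb{R}^n$ be a compact box with nonempty interior, and consider
\[
\Sigma:\ x(k+1)=f(x(k),u(k),d(k)),
\]
where $f:X\times U\times D\to X$ is monotone in the state, the input and the disturbance. Except in Theorem~\ref{thm:lower}(iii), we work under the following assumption, which is that of the data-driven part of \cite{source}.

\begin{assumption}\label{ass:int}
The sets $U=[\underline U,\overline U]$ and $D=[\underline D,\overline D]$ are multidimensional intervals.
\end{assumption}

\subsection{Sparse abstractions}

Partition each side of $X$ into $N$ intervals of positive length, each containing its right endpoint. The resulting cells are indexed by $G$. The cell $q$ has lower corner $x_1^q$ and upper corner $x_2^q$, and $Q(x)$ denotes the cell containing $x$. Fix a set $\hat U\subseteq U$ of $n_u$ inputs that contains $\underline U$. The upper- and lower-sparse abstractions $\mathcal U_\Sigma$ and $\mathcal L_\Sigma$ of \cite{source} have state set $G$, input set $\hat U$, and the transition and output maps
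\begin{align*}
\Delta_{\mathcal U}(q,u)&=Q(f(x_2^q,u,\overline D)),& H_{\mathcal U}(q)&=x_2^q,\\
\Delta_{\mathcal L}(q,u)&=Q(f(x_1^q,u,\overline D)),& H_{\mathcal L}(q)&=x_1^q.
\end{align*}
We write $(\Delta,H)$ for either pair. Both maps are monotone, and one evaluation of $\Delta$ costs one evaluation of $f$.

\subsection{Specifications and controllers}

We consider the negation-free temporal formulas
\begin{equation}\label{eq:ltl}
\phi::=X_s\mid\phi\wedge\phi\mid\phi\vee\phi\mid\bigcirc\phi\mid\phi\,\mathsf U\,\phi\mid\phi\,\mathsf W\,\phi,
\end{equation}
where $X_s$ ranges over the lower-closed subsets of $X$, and $\bigcirc$, $\mathsf U$, $\mathsf W$ are the usual operators next, until and weak until. They express safety, reachability, recurrence and persistence. By induction on $\phi$, a sequence lying below one that satisfies $\phi$ also satisfies $\phi$; see \cite{kim16}.

The \emph{domain} of $\phi$ in an abstraction is the set of cells from which some input sequence produces an output sequence satisfying $\phi$. The domains in $\mathcal U_\Sigma$ and $\mathcal L_\Sigma$ bound, from inside and from outside, the set of states from which $\phi$ can be enforced on $\Sigma$. This is the completeness property of \cite[Theorems~1 and~2]{source}.

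The run under the constant input $\underline U$ lies below every other run from the same cell. Hence the domain is lower closed, and consists of the cells whose orbit under
\begin{equation}\label{eq:g}
g:=\Delta(\cdot,\underline U)
\end{equation}
satisfies $\phi$. For the safety specification ``always $X_s$'', let $W$ be the domain and $B:=H^{-1}(X_s)$. The \emph{maximal safety controller} enables $u$ at $q$ exactly when $q\in B$ and $\Delta(q,u)\in W$.

As in \cite{sonmez}, a lower-closed subset of $G$ is stored by its heights in the $N^{n-1}$ columns. In running times, we count as one step an evaluation of $\Delta$, a test of membership in a set $X_s$, and an arithmetic operation or uniform random draw on integers of $O(\ell)$ bits.

\section{Orbits of Monotone Maps}\label{sec:orbit}

In this section, $g:G\to G$ is any monotone map, and $q_t:=g^t(q_0)$ for all $t\geq0$. We use repeatedly that $q_s\leq q_t$ implies $q_{s+r}\leq q_{t+r}$ for all $r\geq0$. In particular, if $q_0\leq q_p$, then the orbit is nondecreasing along each residue class modulo $p$.

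\subsection{A Forbidden Configuration}

The first lemma rests on the following observation. Once in every $p$ steps, the first coordinate is at least as large as it has ever been. At such a time, only $n-1$ coordinates are left in which an earlier cell can exceed the current one.

\begin{lemma}\label{lem:record}
Suppose that $q_0\leq q_p$ for some $p\geq1$. Let $s_1,\ldots,s_n\in\{0,\ldots,t\}$, and let $b_1,\ldots,b_n\in G$ satisfy
\[
b_i\geq q_t\quad\text{and}\quad b_i\geq q_{s_j}\qquad\text{for all }i\text{ and all }j\neq i.
\]
Then $q_{s_i}\leq g^p(b_i)$ for some $i$.
\end{lemma}

\begin{proof}
Since $q_s\leq q_{s+p}$ for all $s$, the maximum of $q_s[1]$ over $0\leq s<t+p$ is attained at a time $t+r$ with $0\leq r<p$. Put $a_j:=q_{s_j+r}$, so that $a_j[1]\leq q_{t+r}[1]$ for every $j$. For each coordinate $c\in\{2,\ldots,n\}$, select one index $j$ that maximizes $a_j[c]$. Some index $i$ is never selected. Every upper bound of $q_{t+r}$ and of the cells $a_j$, $j\neq i$, is then an upper bound of $a_i$. By monotonicity, $g^r(b_i)$ is such an upper bound. Therefore
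\[
q_{s_i}\leq q_{s_i+p}=g^{p-r}(a_i)\leq g^p(b_i).\qedhere
\]
\end{proof}

\subsection{Orbits with a Single Time Scale}

Next, we show that an orbit with many cells per line contains a configuration that contradicts Lemma~\ref{lem:record}. We first do so when $p$ is, within a factor of two, the shortest delay between comparable cells.

\begin{proposition}\label{prop:scale}
Let $T,p\geq1$ be integers such that
\begin{itemize}
\item[(a)] $q_t\not\leq q_s$ whenever $0\leq s<t<T$;
\item[(b)] $q_0\leq q_p$;
\item[(c)] $t-s\geq p/2$ whenever $0\leq s<t<T$ and $q_s\leq q_t$.
\end{itemize}
Then $T\leq240\,n^3\ell^4\Lambda$, where $\Lambda:=\Lambda(\{q_0,\ldots,q_{T-1}\})$.
\end{proposition}

\begin{proof}
Set $L:=2n\ell$ and $K:=2L+2\leq5n\ell$. We say that a time $t<T$ lies on a line if $q_t$ does. By (a), later times on a line correspond to higher cells. By (c), two times on a line differ by at least $p/2$. Hence two times that are at least $K$ places apart on a line differ by at least $(L+1)p$.

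If $T<Lp$, then each line carries at most $2L$ times, and $T\leq2L\Lambda$. We thus assume that $T\geq Lp$ and, for a contradiction, that $T>240\,n^3\ell^4\Lambda$. Some definitions below involve cells $q_s$ with $s\geq T$; conditions (a) and (c) are never applied to them.

\emph{Step 1: Regular times.} Let $v_i(t):=q_{t+p}[i]-q_t[i]$, which is nonnegative by (b). Call $t$ \emph{regular} if
\begin{equation}\label{eq:reg}
q_{t+Lp}[i]-q_t[i]\geq2v_i(t)\qquad\text{for all }i.
\end{equation}
Fix $t_0$ and $i$, and consider the nonincreasing sequence $\delta_k:=q_{t_0+Lp}[i]-q_{t_0+kp}[i]$, $0\leq k\leq L$. If \eqref{eq:reg} fails for this $i$ at $t=t_0+kp$, with $k<L$, then
\[
\delta_k\leq q_{t+Lp}[i]-q_t[i]<2(\delta_k-\delta_{k+1}),
\]
so that $\delta_{k+1}<\delta_k/2$. By Lemma~\ref{lem:half} in the Appendix, this happens for at most $\ell$ values of $k$. Summing over $i$, at most $L/2$ of the times $t_0,t_0+p,\ldots,t_0+(L-1)p$ are not regular. Thus at least half of any $Lp$ consecutive times are regular. Since $T\geq Lp$, the set $S_0$ of regular times in $\{0,\ldots,T-1\}$ satisfies $|S_0|\geq T/4$.

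\emph{Step 2: Labels.} For $t<T$, let $\sigma_i(t)$ be the least power of two that is strictly greater than $v_i(t)$. Then $\sigma_i(t)\leq2v_i(t)+1$. Call $s\geq0$ an \emph{$i$-witness} for $t$ if
\[
\begin{gathered}
s\leq t+(L+1)p,\qquad q_s[i]\geq q_t[i]+\sigma_i(t),\\
q_s[j]\leq q_t[j]\quad\text{for all }j\neq i.
\end{gathered}
\]
Let $\rho_i(t)$ be the least power of two $\rho$ such that some $i$-witness $s$ has $q_s[i]\leq q_t[i]+\rho$. If there is no witness, let $\rho_i(t):=\infty$.

We claim that if $t\in S_0$, and if $t'<T$ lies on the same $i$-line with $t'\geq t+(L+1)p$, then
\begin{equation}\label{eq:rho}
\rho_i(t)<2\,(q_{t'}[i]-q_t[i]).
\end{equation}
Indeed, take $s\equiv t'\pmod p$ with $t+Lp<s\leq t+(L+1)p$. Then $s\le t'$ and $q_s\leq q_{t'}$. For $j\neq i$, this gives $q_s[j]\leq q_t[j]\leq q_{t+Lp}[j]$. Since $q_s\not\leq q_{t+Lp}$ by (a), we obtain from \eqref{eq:reg} that
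\[
q_s[i]\geq q_{t+Lp}[i]+1\geq q_t[i]+2v_i(t)+1.
\]
Hence $s$ is an $i$-witness with $q_s[i]\leq q_{t'}[i]$, and \eqref{eq:rho} follows.

\emph{Step 3: Pieces.} Let $t<t'$ lie on the same $j$-line, and let $i\neq j$. Then $q_t[i]=q_{t'}[i]$ and $q_{t+p}\leq q_{t'+p}$, so that $\sigma_i(t)\leq\sigma_i(t')$. In case of equality, every $i$-witness for $t$ is one for $t'$, so that $\rho_i(t)\geq\rho_i(t')$. Consequently, the pair $(\sigma_i,\rho_i)$ never returns to a value that it has left along the line. It has at most $(\ell+1)(\ell+2)\leq6\ell^2$ possible values.

Divide the times on each $j$-line into maximal consecutive groups on which all the pairs $(\sigma_i,\rho_i)$, $i\neq j$, are constant. We call these groups \emph{$j$-pieces}. The total number $\Pi$ of pieces, in all directions, satisfies $\Pi\leq6n\ell^2\Lambda$.

\emph{Step 4: Deletion.} Define $S_0\supseteq S_1\supseteq\cdots$ as follows. A time $t\in S_k$ belongs to $S_{k+1}$ if, for every $j$, its $j$-piece contains a time $t'$ such that
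\begin{equation}\label{eq:move}
t'\in S_k\quad\text{and}\quad q_{t'}[j]\geq q_t[j]+\rho_j(t).
\end{equation}
Let $t_1<\cdots<t_m$ be the elements of $S_k$ in one $j$-piece, and now put $\delta_a:=q_{t_m}[j]-q_{t_a}[j]$. Suppose that no $t'$ in this piece satisfies \eqref{eq:move} for $t=t_a$, and that $a+K\leq m$. Then \eqref{eq:rho} gives
\[
\delta_a<\rho_j(t_a)<2(\delta_a-\delta_{a+K}),
\]
so that $\delta_{a+K}<\delta_a/2$. By Lemma~\ref{lem:half}, each residue class modulo $K$ contains at most $\ell$ such indices $a$. It also contains at most one index with $a+K>m$. Hence $|S_k\setminus S_{k+1}|\leq K(\ell+1)\Pi$. Since
\[
nK(\ell+1)\Pi\leq60\,n^3\ell^4\Lambda<T/4\leq|S_0|,
\]
we have $|S_{n-1}|>K\Pi$. So some $t\in S_{n-1}$ is not among the first $K$ times of any piece. Fix this $t$, and write $\sigma_i:=\sigma_i(t)$ and $\rho_i:=\rho_i(t)$. Each $\rho_i$ is finite, because $t\in S_1$.

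\emph{Step 5: The configuration.} Fix $i$. Choose any $j\neq i$, and let $t^-$ be the time $K$ places before $t$ in its $j$-piece. Then $t^-+(L+1)p\leq t$, $q_{t^-}\leq q_t$ and $q_{t^-}[i]=q_t[i]$. Moreover, $t^-$ has the labels $\sigma_i$ and $\rho_i$. An $i$-witness for $t^-$ therefore provides a time $s_i\leq t$ with
\begin{equation}\label{eq:early}
\begin{gathered}
\sigma_i\leq q_{s_i}[i]-q_t[i]\leq\rho_i,\\
q_{s_i}[c]\leq q_t[c]\quad\text{for all }c\neq i.
\end{gathered}
\end{equation}

Next, start from $t\in S_{n-1}$ and apply \eqref{eq:move} once in each direction $j\neq i$, passing successively to $S_{n-2},\ldots,S_0$. For $c\neq j$, a move inside a $j$-piece changes neither the $c$-th coordinate nor the pair of labels of index $c$. In particular, the move in direction $j$ starts from a time whose label is still $\rho_j$. We arrive at a time $r_i$ with
\begin{equation}\label{eq:late}
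\begin{gathered}
q_{r_i}[i]=q_t[i],\qquad\sigma_i(r_i)=\sigma_i,\\
q_{r_i}[j]\geq q_t[j]+\rho_j\quad\text{for all }j\neq i.
\end{gathered}
\end{equation}

By \eqref{eq:early} and \eqref{eq:late}, the cells $b_i:=q_{r_i}$ satisfy the hypotheses of Lemma~\ref{lem:record}. However, for every $i$,
\[
g^p(b_i)[i]=q_t[i]+v_i(r_i)<q_t[i]+\sigma_i\leq q_{s_i}[i].
\]
This contradicts Lemma~\ref{lem:record}.
\end{proof}

\subsection{General Orbits}

We can now state the main result of this section.

\begin{theorem}\label{thm:orbit}
Let $g:G\to G$ be monotone, and let $E=\{q_0,\ldots,q_{T-1}\}$ consist of $T$ distinct consecutive cells of an orbit of $g$. Then
\[
T\leq241\,n^4\ell^5\,\Lambda(E).
\]
In particular, every orbit has at most $241\,n^5\ell^5N^{n-1}$ cells.
\end{theorem}

\begin{proof}
We begin with the usual non-oscillation argument; see \cite{hirsch}. Suppose that $q_s\leq q_{s+a}$ and $q_{s'}\geq q_{s'+b}$, where $a,b\geq1$ and all four indices are less than $T$. For $r:=\max\{s,s'\}$, we get
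\[
q_r\leq q_{r+a}\leq q_{r+ab}\leq q_{r+b}\leq q_r.
\]
Thus $q_r=q_{r+a}=q_{r+b}$. This is impossible, since one of $r+a$ and $r+b$ is less than $T$. The reflection $q\mapsto(N+1)\one-q$ preserves lines, reverses the order, and conjugates $g$ to a monotone map. After applying it if necessary, we may assume condition (a) of Proposition~\ref{prop:scale}.

For $t<T$, let $p(t)$ be the least $p\geq1$ with $q_t\leq q_{t+p}$, or $\infty$ if there is none. By monotonicity, $p(t)$ is nonincreasing. The cells $q_t$ with $p(t)\geq T$ are pairwise incomparable. They lie in distinct columns, so there are at most $\Lambda(E)$ of them.

Since $T\leq2^{n\ell}$, the remaining times are covered by the intervals
\[
I_k:=\{t<T:2^k\leq p(t)<2^{k+1}\},\qquad0\leq k<n\ell.
\]
Let $t_0$ be the first time of a nonempty $I_k$, and put $p:=p(t_0)$. If $s<t$ belong to $I_k$ and $q_s\leq q_t$, then $t-s\geq p(s)\geq2^k>p/2$. Proposition~\ref{prop:scale}, applied to the orbit starting at $q_{t_0}$, gives $|I_k|\leq240\,n^3\ell^4\Lambda(E)$. Summing over $k$ ends the proof.
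\end{proof}

\begin{remark}
The exponent $n-1$ cannot be lowered, since there are monotone maps of $G$ with a periodic orbit of length at least $N^{n-1}/n$ \cite[Lemmas~3 and~5]{just}. In the next section we need the bound in terms of $\Lambda(E)$, because it can be summed over many runs.
\end{remark}

\section{Model-based Synthesis}\label{sec:model}

\subsection{Synthesis by Random Runs}

Let $g:G\to G$ be monotone, and let $A\subseteq B\subseteq G$ be lower closed. Define $W_{\rm s}(A,B)$ as the set of cells whose orbit reaches $A$ without first leaving $B$. Define $W_{\rm w}(A,B)$ by adding the cells whose orbit stays in $B$ forever. Both sets are lower closed.

Algorithm~\ref{alg} computes either set, denoted by $W$. It maintains a set $Y$ of cells known to be in $W$ and a set $Z$ of cells known to be outside $W$. We call one pass through its outer loop a \emph{round}.

\begin{algorithm}[t]
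\caption{Computation of $W=W_{\rm s}(A,B)$ or $W_{\rm w}(A,B)$}\label{alg}
\begin{algorithmic}[1]
\STATE $Y\gets A$, \ $Z\gets G\setminus B$
\WHILE{$Y\cup Z\neq G$}
\STATE draw $q$ uniformly from $G\setminus(Y\cup Z)$; \ $E\gets\emptyset$
\WHILE{$q\notin Y\cup Z\cup E$}
\STATE $E\gets E\cup\{q\}$; \ $q\gets g(q)$
\ENDWHILE
\IF{$q\in Y$, or ($q\in E$ and $W_{\rm w}$ is requested)}
\STATE $Y\gets Y\cup\dn E$
\ELSE
\STATE $Z\gets Z\cup\up E$
\ENDIF
\ENDWHILE
\RETURN $Y$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Let $g:G\to G$ be monotone, and let $A\subseteq B\subseteq G$ be lower closed. Algorithm~\ref{alg} returns $W$ for every outcome of its random choices. It evaluates $g$ at most once per cell, and the expected number of evaluations is at most
\[
723\,n^6\ell^6N^{n-1}.
\]
It can be implemented in expected time $O(\ell^7N^{n-1})$.
\end{theorem}

\begin{proof}
\emph{Correctness.} The set $Y$ is always lower closed, and $Z$ is always upper closed. We show that every round preserves
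\begin{equation}\label{eq:inv}
\begin{aligned}
A\subseteq Y&\subseteq W,& g(Y\setminus A)&\subseteq Y,\\
G\setminus B\subseteq Z&\subseteq G\setminus W,& g(Z\cap B)&\subseteq Z.
\end{aligned}
\end{equation}
These properties hold initially. In a round, $E\subseteq B\setminus A$, and a cell of $B\setminus A$ belongs to $W$ if and only if its successor does. If the run stops in $Y$ or in $Z$, then $E$ is therefore classified correctly. If it stops in $E$, then it stays in $B\setminus A$ forever, and the classification is again correct. Since $W$ is lower closed, the inclusions on the left of \eqref{eq:inv} are preserved. When $Y$ is updated, $g(E)\subseteq E\cup Y$, so that $g(\dn E)\subseteq\dn E\cup Y$. The update of $Z$ is symmetric, which proves \eqref{eq:inv}. Each round adds the nonempty set $E$ to $Y\cup Z$. Hence no cell is evaluated twice, and the algorithm ends with $Y=W$.

\emph{Number of evaluations.} The random choices can be generated as follows. Scan $G$ in a uniformly random order. Skip a cell if it belongs to $Y\cup Z$ when it is reached, and otherwise start a round from it. All the cells already scanned lie in $Y\cup Z$, and the others are in uniformly random order. So the next starting cell is indeed uniform on $G\setminus(Y\cup Z)$.

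For $q\in G$, define
\[
R(q):=\{g^t(q):g^s(q)\in B\setminus A\text{ for all }0\leq s\leq t\}.
\]
This set does not depend on the random order. A round started from $q$ has $E\subseteq R(q)$. Conversely, by \eqref{eq:inv}, $q\in Y$ implies $R(q)\subseteq Y$, and $q\in Z$ implies $R(q)\subseteq Z$. Hence, once a set $S$ of cells has been scanned,
\begin{equation}\label{eq:hist}
\begin{aligned}
Y&=A\cup\textstyle\bigcup_{q\in S\cap W}\dn R(q),\\
Z&=(G\setminus B)\cup\textstyle\bigcup_{q\in S\setminus W}\up R(q).
\end{aligned}
\end{equation}

Fix a line $\lambda$. For $q\in W$, the set $\lambda\cap\dn R(q)$ is an initial segment of $\lambda$; let $h(q)$ be its size. By \eqref{eq:hist}, scanning $q$ can enlarge $Y\cap\lambda$ only if $q\in W$ and $h(q)>h(q')$ for all previously scanned $q'\in W$. For the $j$-th scanned element of $W$, this has probability at most $1/j$. Thus $Y\cap\lambda$ changes in at most $1+n\ln N$ rounds on average. The same argument, with final segments, applies to $Z\cap\lambda$. If $J_\lambda$ is the number of rounds that change one of these two sets, then
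\begin{equation}\label{eq:J}
\mathbb E[J_\lambda]\leq2(1+n\ln N)\leq3n\ell.
\end{equation}
Every round whose set $E$ meets $\lambda$ is counted in $J_\lambda$. By Theorem~\ref{thm:orbit}, the number of evaluations is
\[
\sum_{\text{rounds}}|E|\leq241\,n^4\ell^5\sum_{\text{rounds}}\Lambda(E)\leq241\,n^4\ell^5\sum_\lambda J_\lambda.
\]
There are $nN^{n-1}$ lines, so \eqref{eq:J} gives the stated bound. The bound on the running time follows from Lemma~\ref{lem:impl} in the Appendix.
\end{proof}

\subsection{Controllers for the Sparse Abstractions}

We now apply Algorithm~\ref{alg} to the complete abstraction pair.

\begin{theorem}\label{thm:synth}
Let $\Sigma$ be monotone and satisfy Assumption~\ref{ass:int}. For each of $\mathcal U_\Sigma$ and $\mathcal L_\Sigma$, a randomized algorithm that never errs computes
\begin{itemize}
\item[(i)] the maximal safety controller for a lower-closed safe set, with $O((\ell^6+n_u\ell)N^{n-1})$ expected evaluations of $f$;
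\item[(ii)] the domain of a formula \eqref{eq:ltl} of length $m$, with $O(m\ell^6N^{n-1})$ expected evaluations of $f$.
\end{itemize}
The expected running times obey the same bounds multiplied by $\ell$.
\end{theorem}

\begin{proof}
Let $g$ be as in \eqref{eq:g}. The heights of a lower-closed set can be found by binary search, with at most $\ell+1$ membership tests per column. This applies to $H^{-1}(X_s)$, and needs no evaluation of $f$.

For (i), the domain is $W=W_{\rm w}(\emptyset,B)$ with $B=H^{-1}(X_s)$, and Theorem~\ref{thm:alg} applies. For each $u\in\hat U$, the cells at which $u$ is enabled form the lower-closed set $\{q\in B:\Delta(q,u)\in W\}$, which we find by binary search.

For (ii), let $[\phi]$ be the domain of $\phi$, that is, the set of cells whose orbit under $g$ satisfies $\phi$. We compute it by induction on $\phi$. Conjunction and disjunction correspond to minima and maxima of heights. The set $[\bigcirc\phi]=g^{-1}([\phi])$ is found by binary search. Finally,
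\begin{align*}
[\phi\,\mathsf U\,\psi]&=W_{\rm s}([\psi],[\phi]\cup[\psi]),\\
[\phi\,\mathsf W\,\psi]&=W_{\rm w}([\psi],[\phi]\cup[\psi]),
\end{align*}
and each of these sets costs one call of Algorithm~\ref{alg}.
\end{proof}

\begin{remark}\label{rem:general}
The proof uses only that $\Delta:G\times\hat U\to G$ and $H$ are monotone, and that $\hat U$ has a least element. It thus applies to every deterministic grid abstraction with these properties. Transitions that leave the grid through an upper face can be included by working on $\{1,\ldots,N+1\}^n$, with the added cells declared unsafe and sent to $(N+1)\one$.
\end{remark}

\section{Data-Driven Synthesis}\label{sec:data}

\subsection{Exact Controllers from Adaptive Samples}

Suppose now that $f$ is unknown, and is accessible as follows.

\begin{assumption}\label{ass:sample}
For any chosen $x\in X$ and $u\in\hat U$, one can observe $f(x,u,\overline D)$. Each choice may depend on the previous observations.
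\end{assumption}

Let $\mathcal D$ be a finite set of such samples $(\tilde x_k,\tilde u_k,\tilde x_k')$. In our notation, the data-driven abstractions $\mathcal U_{\Sigma_{\mathcal D}}$ and $\mathcal L_{\Sigma_{\mathcal D}}$ of \cite{source} keep the output maps $H_{\mathcal U}$ and $H_{\mathcal L}$, and have the transitions
\begin{align*}
\Delta_{\mathcal U_{\mathcal D}}(q,u)&=Q\big(\inf\{\tilde x_k':\tilde x_k\geq x_2^q,\ \tilde u_k\geq u\}\big),\\
\Delta_{\mathcal L_{\mathcal D}}(q,u)&=Q\big(\sup\{\tilde x_k':\tilde x_k\leq x_1^q,\ \tilde u_k\leq u\}\big).
\end{align*}
Here $\inf\emptyset$ and $\sup\emptyset$ are the upper and lower corners of $X$, respectively. The next result shows that the data-driven pair need not be any more conservative than the model-based pair for a given specification, even if few corners are sampled.

\begin{theorem}\label{thm:data}
Let $\Sigma$ be monotone, let Assumptions~\ref{ass:int} and~\ref{ass:sample} hold, and fix a lower-closed safe set. One can collect a data set $\mathcal D$ with
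\[
\mathbb E\,|\mathcal D|=O\big((\ell^6+n_u\ell)N^{n-1}\big)
\]
such that, for every outcome of the random choices, $\mathcal U_{\Sigma_{\mathcal D}}$ and $\mathcal L_{\Sigma_{\mathcal D}}$ have the same maximal safety controllers as $\mathcal U_\Sigma$ and $\mathcal L_\Sigma$, respectively. The same holds for the domains of a given formula \eqref{eq:ltl} of length $m$, with $\mathbb E\,|\mathcal D|=O(m\ell^6N^{n-1})$.
\end{theorem}

\begin{proof}
Run the algorithm of Theorem~\ref{thm:synth} for both abstractions, taking one sample for each evaluation of $f$, and let $\mathcal D$ be the set of these samples. The map $\Delta_{\mathcal U_{\mathcal D}}$ is monotone. It agrees with $\Delta_{\mathcal U}$ at every pair $(q,u)$ at which the latter was evaluated: by monotonicity of $f$, the sample at $(x_2^q,u)$ attains the infimum. If we run the algorithm on $\Delta_{\mathcal U_{\mathcal D}}$ with the same random choices, it therefore makes the same evaluations and returns the same output. By Remark~\ref{rem:general}, this output is correct for $\mathcal U_{\Sigma_{\mathcal D}}$ as well. The proof for the lower-sparse abstraction is the same.
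\end{proof}

\subsection{Optimality of the Exponent and of the Assumptions}

For the lower bounds, a \emph{sampling algorithm} knows $X$, $U$, $D$, the grid and a lower-closed safe set. It may be randomized, and may observe $f(x,u,d)$ at arbitrary points of its choice. For every monotone $f$, it must return the domain of the maximal safety controller of $\mathcal U_\Sigma$ with probability at least $2/3$. Its \emph{cost} is the expected number of samples for the worst $f$ and safe set. It is \emph{non-adaptive} if the sample points do not depend on the observations.

We also consider the case where $D$ consists of two incomparable points $d^1,d^2$, which the model-based part of \cite{source} allows. The upper-sparse abstraction then has the two successors $Q(f(x_2^q,u,d^1))$ and $Q(f(x_2^q,u,d^2))$, and a controller must be safe for both.

\begin{theorem}\label{thm:lower}
The following bounds hold.
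\begin{itemize}
\item[(i)] Under Assumption~\ref{ass:int}, every sampling algorithm has cost at least $N^{n-1}/(3n)$.
\item[(ii)] Under Assumption~\ref{ass:int}, every non-adaptive sampling algorithm has cost at least $(N^n-2)/3$.
\item[(iii)] Let $N\geq2n$. Suppose that one of the sets $D$ and $U=\hat U$ consists of two incomparable points, and that the other is a single point. Then every sampling algorithm has cost at least $(\lfloor N/n\rfloor-1)^n/(36\,n!)$, even if it only has to decide whether one given cell belongs to the domain.
\end{itemize}
\end{theorem}

\begin{proof}
Every monotone $g:G\to G$ is the upper-sparse abstraction of the monotone map $f(x,u,d):=x_2^{g(Q(x))}$, and a sample of this map reveals only one value of $g$. In (iii), any two monotone maps $g_1,g_2$ are realized in the same way, one for each of the two incomparable points. Every lower-closed $B\subseteq G$ arises from the safe set $Q^{-1}(B)$. We may therefore work on $G$.

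We use the following observation. Suppose that two instances have different correct answers, and give the same observations outside a set of sample points. With the same random choices, the two executions coincide until they sample in this set. Hence they do so with probability at least $1/3$.

For (i) and (ii), let $B:=G\setminus\{N\one\}$. Given an upper-closed set $V$ that contains $N\one$ but not $\one$, let $g_V$ send $V$ to $N\one$ and all other cells to $\one$. This map is monotone, and its safety domain is $G\setminus V$.

\emph{(i).} Let $F$ be a largest set of cells with a common coordinate sum. Then $|F|\geq N^{n-1}/n$, and $F$ contains neither $\one$ nor $N\one$. Let $V$ consist of the cells with a greater sum. For each $z\in F$, the maps $g_V$ and $g_{V\cup\{z\}}$ differ only at $z$ and have different domains. On the instance $g_V$, each $z\in F$ is thus sampled with probability at least $1/3$.

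\emph{(ii).} For $z\notin\{\one,N\one\}$, compare $V=\up\{z\}$ with $V=\up\{z\}\setminus\{z\}$. It follows that $z$ is sampled with probability at least $1/3$. This probability does not depend on the instance, so we may sum over $z$.

\emph{(iii).} Put $k:=\lfloor N/n\rfloor-1$ and $P:=\{0,\ldots,k\}^n$. The \emph{level} $|y|$ of $y\in P$ is its coordinate sum. For $h<k$, let $a_h$ be the number of points of level $h$. Then
\begin{equation}\label{eq:levels}
\sum_{h<k}a_h=\binom{k+n-1}{n}\geq\frac{k^n}{n!}.
\end{equation}
Given an unknown function $\chi:P\to\{0,1\}$, define
\[
\tau_n(y):=\min\{k,|y|+\chi(y)\}\,e_n.
\]
This map is monotone for every $\chi$, since $y\leq y'$ and $y\neq y'$ imply $|y|+1\leq|y'|$. For $j<n$, let $\tau_j(y)$ be $y+e_j-e_n$, with each coordinate truncated to $\{0,\ldots,k\}$. In the case of two disturbances only, we modify this by setting $\tau_j(y):=0$ when $y[n]=0$. In both cases, $\tau_1,\ldots,\tau_{n-1}$ are monotone. For $h<k$, they can steer $he_n$ to any point of level $h$ without changing the level.

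We now encode these $n$ maps by two. For $1\leq j\leq n$, put
\[
o_j:=\one+(j-1)(k+1)e_1+(n-j)(k+1)e_2.
\]
The blocks $o_j+P$ lie in $G$, and cells in different blocks are incomparable. Define
\begin{align*}
g_1(o_j+y)&:=o_{j+1}+y&&(j<n),\\
g_2(o_j+y)&:=o_1+\tau_j(y)&&(j\leq n),
\end{align*}
and let $g_1=g_2$ on the last block. Both maps are monotone on the union of the blocks. Extend them to monotone maps of $G$ by taking, at $q$, the supremum of their values at the block cells below $q$, with $\sup\emptyset=\one$. The cells of the last block below $q$, if there are any, have a greatest element. Hence each sample reads at most one value of $\chi$, at a point determined by $q$.

Let $B$ be the complement of $\up\{o_j+y:1\le j\le n,\ y\in P,\ |y|\geq k\}$. The runs from the cell $o_1$ correspond to applying arbitrary infinite sequences of the maps $\tau_1,\ldots,\tau_n$ to $y=0$. A run is safe exactly when the level stays below $k$.

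\emph{Two inputs.} Suppose that $\chi\equiv1$. Below level $k$, each map either raises the level, or keeps it and lowers $y[n]$. So no run from $o_1$ is safe. Suppose instead that $\chi$ vanishes at exactly one point $z$, with $|z|<k$. The controller can then reach $|z|e_n$ by means of $\tau_n$, steer to $z$, return to $|z|e_n$ by means of $\tau_n$, and repeat. So $o_1$ belongs to the domain. On the instance $\chi\equiv1$, each such value $\chi(z)$ is thus read with probability at least $1/3$, and \eqref{eq:levels} gives the bound.

\emph{Two disturbances.} Here the level increases only when $\tau_n$ is applied at a point where $\chi=1$, and then by one. So $o_1$ is outside the domain if and only if each level $h<k$ contains such a point. Choose independently a uniform point $z_h$ in each level $h<k$, and let $\chi$ equal one exactly at these points. Fix $h$, and compare this instance with the one in which $\chi(z_h)$ is reset to zero. The answers differ, so $\chi(z_h)$ is read with probability at least $1/3$, and the two executions coincide until then. The execution on the second instance is independent of $z_h$. Hence $z_h$ is among the first $\lfloor a_h/6\rfloor$ distinct points read in level $h$ with probability at most $1/6$. With probability at least $1/6$, the execution on the first instance therefore reads more than $a_h/6$ points in level $h$. Summing over $h$, its expected number of samples is at least $\sum_{h<k}a_h/36$, and \eqref{eq:levels} gives the bound.
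\end{proof}

\section{Example}\label{sec:ex}

The following example separates Algorithm~\ref{alg} from the existing iterations. Let $g(q)[i]:=\min\{q[i]+1,N\}$ for all $i$, and let $B:=G\setminus\{N\one\}$. Every orbit reaches $N\one$, so the safety domain is empty.

The lazy iteration, as stated in \cite[Algorithm~1]{sonmez}, removes one cell at a time. It thus performs $N^n-1$ removals. After $j<N$ steps, the threshold iteration \cite[Algorithm~2]{sonmez} holds the complement of $\up\{(N-j)\one\}$. It thus performs at least $N-1$ sweeps over the $N^{n-1}$ columns. Both take $\Omega(N^n)$ steps, whereas Algorithm~\ref{alg} takes $\tO(N^{n-1})$ steps on average.

The order of the starting cells matters. If Algorithm~\ref{alg} took them by decreasing coordinate sum, then each round would decide only its starting cell, and $N^n-1$ evaluations would be needed.

\section{Conclusion}

For monotone systems with interval input and disturbance sets, exact safety synthesis on the sparse abstractions has exponent $n-1$, both in adaptive samples and in expected time. The sample exponent is $n$ for non-adaptive data, and for two incomparable disturbances or inputs. The gain is asymptotic: the constants and logarithmic powers in our analysis are large, and we have not evaluated the algorithm numerically. It remains open whether the logarithms can be removed from Theorem~\ref{thm:orbit}, and whether a deterministic algorithm attains the exponent $n-1$.

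\appendix

\begin{lemma}\label{lem:half}
If $N>\delta_0\geq\delta_1\geq\cdots\geq0$ are integers, then $\delta_{k+1}<\delta_k/2$ holds for at most $\ell$ indices $k$.
\end{lemma}

\begin{proof}
The number of binary digits of $\delta_k$, taken to be zero when $\delta_k=0$, is at most $\ell$. It never increases, and it decreases at each such index.
\end{proof}

\begin{lemma}\label{lem:impl}
Algorithm~\ref{alg} can be implemented in time
\[
O\Big(N^{n-1}+\ell\sum_{\text{\rm rounds}}|E|+\ell\sum_\lambda J_\lambda\Big),
\]
where $J_\lambda$ is the number of rounds that change $(Y\cup Z)\cap\lambda$.
\end{lemma}

\begin{proof}
Store $Y$ and $G\setminus Z$ by their heights, so that membership is tested in constant time. The undecided cells of each column form an interval. Keep the lengths of these intervals at the leaves of a balanced binary tree, with subtree sums at the internal nodes. The tree is built in time $O(N^{n-1})$. Drawing a uniform undecided cell, or updating one column, then costs $O(\ell)$. Keep $E$ in a balanced search tree, ordered lexicographically, at cost $O(\ell)$ per operation.

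To add $\dn E$ to $Y$, process the cells $(h,c)$ of $E$ by decreasing first coordinate $h$, where $c\in\{1,\ldots,N\}^{n-1}$ indexes the column. For each of them, we must raise to $h$ every column $c'\leq c$ whose height is less than $h$. Heights are nonincreasing in the column index, so all the columns between such a $c'$ and $c$ also have height less than $h$. A graph search from $c$, moving down one coordinate at a time through columns of height less than $h$, therefore finds all of them. Its cost is $O(1)$, plus $O(\ell)$ per raised column. Since $h$ never increases, each column is raised at most once in the round. The update of $Z$ is symmetric. Each changed column $\lambda$ contributes one to $J_\lambda$, which proves the bound.
\end{proof}

\end{document}
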